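# Robust Optimization of PDEs with Random Coefficients at a Subpolynomial Cost Independent of the Correlation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of robust and average control of a diffusion equation whose random coefficient has a short correlation length $\lambda$. The coefficient depends on about $\lambda^{-d}$ equally important random variables. It is uniformly elliptic, with arbitrary contrast and a finite range of dependence. We construct a deterministic multilevel method that reaches a gradient tolerance $\tau$ in at most $C\exp((\log 1/\tau)^{1-c})$ operations, with $C,c>0$ independent of $\lambda$. This is smaller than every positive power of $1/\tau$, whereas Monte Carlo type methods cost $\tau^{-2}$. The method cuts the domain recursively along hyperplanes adapted to the terms of a perturbation series, and compresses the moments of the response of each subdomain. It also computes the homogenized matrix, for instance that of a three-dimensional random checkerboard, at the same cost.

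**Key words.** Robust optimization, random PDEs, multilevel methods, stochastic homogenization, complexity

**AMS subject classifications.** 35Q93, 35B27, 65K10, 65N55, 65Y20

## 1. Introduction

We seek a deterministic control that keeps the solution of a random diffusion equation close to a target, with a penalty on its variance. Van Barel and Vandewalle [22] treat this problem with multilevel Monte Carlo (MLMC) gradients. Assuming linear convergence of the optimizer, they show that a gradient tolerance $\tau$ costs $O(\tau^{-2})$ in the best case. Multilevel stochastic gradient methods are analyzed in [4, 5]. The attraction of sampling is that it accommodates a large number of uncertainties. However, the coarsest grid must resolve the relevant features of the coefficient [9, 22]. If the uncertainties are numerous because the correlation length $\lambda$ is small, a single sample already costs $\lambda^{-d}$.

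Quasi-Monte Carlo and sparse grid methods attain higher algebraic rates [11, 16, 17], provided the importance of the random variables decays. There is no such decay among the $\lambda^{-d}$ variables of a stationary medium. Homogenization [1] removes the small scale, but it introduces an error that does not vanish for fixed $\lambda$. Moreover, the homogenized matrix must itself be computed. The best methods we know of cost $\tau^{-2}$, up to logarithmic factors [13, 14, 21], and this is optimal when the medium is known only through samples [21].

We show that the problem is much easier when the law of the medium is given. For uniformly elliptic coefficients that are local functions of independent variables, in any dimension $d\ge2$, the robust control problem can be solved at cost
$$
\mathcal C_{\rm opt}(\tau)\le C\exp\big((\log 1/\tau)^{1-c}\big)=\tau^{-o(1)},\qquad\text{uniformly in }\lambda .
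$$
This is Theorem 7.1. All arithmetic is counted, and the tolerance refers to the exact gradient of the infinite-dimensional problem. Neither small variance nor scale separation is assumed. The result is asymptotic, and it does not include unbounded coefficients such as the lognormal field of [22].

The starting point is the Neumann series for the mean solution operator, studied for instance by Bourgain [8]. It can be truncated at order $m=O(\log1/\tau)$, but its last term is a sum over $\lambda^{-dm}$ tuples of cells. Any $m$ points can be separated by a slab that contains few of them. This device goes back to Baker [2], and Zbarsky [23] used it to count self-avoiding walks in subexponential time. Here the two sides of a cut still interact, through a long-range kernel. We describe each side by a response matrix, as in multiple scattering and multipole methods [15, 19], and propagate all moments of that matrix. The two main steps are to compress these moments to subexponential size and to keep the recursion stable over $\log(1/\lambda)$ levels.

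Several other ideas are borrowed. The low-rank structure behind the compression is that of Bebendorf and Hackbusch [6], and repeated compression is in the spirit of recombination [20]. The discretization of the control uses shape holomorphy [10] and the continuation device of Barvinok [3], and resembles the tensor spaces of [18]. Other compressions of moment equations and of mean solution operators appear in [7, 12].

Sections 2 and 3 state the problem. Section 4 gives the optimality conditions and a control space of polylogarithmic dimension. Section 5 develops the multilevel recursion, and Section 6 turns it into an algorithm for the mean solution operator. Section 7 proves the cost theorem, and Section 8 concludes.

## 2. Cost functional

Let $D=(0,1)^d$ with $d\ge2$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D)$. Following [22], we minimize
$$
J(y,u)=\mathbb E\|y-y_D\|^2+\gamma\,\mathbb E\|y-\mathbb E[y]\|^2+\alpha\|u\|^2
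$$
over deterministic controls $u\in L^2(D)$. We assume $\alpha>0$ and $\gamma\ge-1$. By [22, Theorem 2.1], this range covers both robust and average control.

## 3. Model problem PDE constraint

The state solves
$$
-\nabla\cdot(k\nabla y)=\beta u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D .
$$
The functions $\beta$ and $y_D$ are constant on the dyadic cubes of a fixed side $\lambda_0$. The hyperplanes of this grid are called *walls*.

### 3.1. Stochastic field $k$

Let $\lambda=1/N\le\lambda_0$ be a power of two. Let $\xi_z\in[-1,1]$, $z\in\mathbb Z^d$, be independent and identically distributed. On the *cell* $\lambda(z+(0,1)^d)$, set
$$
k=\Phi\big((\xi_{z+e})_{|e|_\infty\le\rho}\big),
$$
where $\Phi$ is positive and real analytic on $[-1,1]^{(2\rho+1)^d}$. This includes random checkerboards with any law compactly supported in $(0,\infty)$, exponentials of moving averages, and arbitrary positive local functions of finitely valued variables. Dividing the equation by a constant, we may assume
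$$
k=1+b,\qquad |b|\le\theta<1 .
$$

### 3.2. Conventions

We count exact real arithmetic operations, comparisons, and evaluations of $\Phi$ and of elementary functions. The law of $\xi_0$ is given through its one-dimensional Gauss rules. Constants may depend on all the data except $\lambda$ and $\tau$.

In Sections 4–6, $L$ is a sufficiently large integer with $\lambda\ge e^{-L}$, and the target accuracy is $O(e^{-L})$. We set
$$
a=\frac1{(d+1)(3d+4)} .
$$

## 4. Optimality conditions

### 4.1. Reduced gradient

Let $S=(-\nabla\cdot k\nabla)^{-1}$. This operator is self-adjoint on $L^2(D)$ and uniformly bounded into $H_0^1(D)$. The reduced functional $\tilde J(u)=J(S\beta u,u)$ satisfies
$$
\tfrac12\nabla\tilde J(u)=Hu-\beta\,\mathbb E[S]y_D,\qquad
H=\alpha+\beta\big((1+\gamma)\mathbb E[S^2]-\gamma\,\mathbb E[S]^2\big)\beta. \tag{4.1}
$$
Since $\mathbb E[S^2]\ge\mathbb E[S]^2$, we have $\alpha\le H\le C$. Let $\bar u$ be the minimizer and $\bar y=\mathbb E[S]\beta\bar u$ the optimal mean state.

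### 4.2. Discretization

The optimum may oscillate at scale $\lambda$ and have layers at the walls. We therefore write each coordinate as $\lambda(n+\eta)$, with $n\in\{0,\dots,N-1\}$ and $\eta\in(0,1)$, and grade in both variables.

Partition the indices $n$ into maximal dyadic blocks $I$ that are singletons or satisfy $|I|\le L^{-6}\Delta_I$. Here $\Delta_I$ is the distance from the block to the walls, in units of $\lambda$. Partition $(0,1)$ into maximal dyadic intervals $I'$ that satisfy
$$
|I'|\le L^{-1}\operatorname{dist}(I',\{0,1\})\qquad\text{or}\qquad |I'|\le e^{-4dL}.
$$
Consider the functions that are polynomials of degree at most $L^3$ in $n$ and in $\eta$ on every $I\times I'$. Let $\mathcal U$ be the $d$-fold tensor product of this space, and $\Pi$ the orthogonal projection onto $\mathcal U$. Then $\dim\mathcal U=L^{O(1)}$, $y_D\in\mathcal U$, and $\Pi$ commutes with $\beta$.

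**Theorem 4.1 (Approximation of the optimum).** $\|\bar u-\Pi\bar u\|+\|\bar y-\Pi\bar y\|\le Ce^{-L}$.

*Proof.* Put $w=(\bar u,\bar y)$. The projection $\Pi$ is a product of $2d$ commuting orthogonal projections. It therefore suffices to treat separately the variables $\eta$ and $n$ of the first coordinate. The sets on which $n$ is constant are called layers.

*A holomorphic family.* For functions $\varsigma,\chi$ of $x_1$, define $y=S(\varsigma,\chi)f$ by
$$
\int_D(1+\chi b)\Big(\varsigma^{-1}\partial_1y\,\partial_1v+\varsigma\sum_{i>1}\partial_iy\,\partial_iv\Big)=\int_D\varsigma fv\qquad(v\in H_0^1).
$$
Define $w(\varsigma,\chi)$ by using this operator in (4.1) and setting the gradient to zero. If $\varsigma=1$ and $0\le\chi\le1$, the form is uniformly coercive and $H\ge\alpha$. Hence $w(\varsigma,\chi)$ is holomorphic and bounded in a complex $L^\infty$-neighborhood of these points, of a fixed radius $\epsilon$.

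Suppose $\varsigma$ is real and $\Psi(x_1)=\int_0^{x_1}\varsigma$ fixes the walls. By a change of variables, $w(\varsigma,\chi)$ is the pullback by $\Psi$ of the optimum for the coefficient $(1+\chi b)\circ\Psi^{-1}$.

*The variable $\eta$.* Let $I'$ be of the first kind. In every layer take $\varsigma=1+\zeta/\inf I'$ to the left of $I'$, $\varsigma=1$ on $I'$, and $\varsigma=1-\zeta/(1-\sup I')$ to the right. Then $\Psi$ translates $I'$ by $\zeta$ and leaves $k$ unchanged. Thus $\zeta\mapsto w(\cdot+\zeta)|_{\eta\in I'}$ extends holomorphically and boundedly to $|\zeta|\le2|I'|$.

Its Taylor polynomial $P(\zeta,\eta)$ of degree $L^3$ in $\zeta$ satisfies
$$
\int_{I'}\int_{-|I'|}^{|I'|}\|w(\eta+\zeta)-P(\zeta,\eta)\|^2\,d\zeta\,d\eta\le C|I'|\,4^{-L^3},
$$
where the norm is over the remaining variables. Fixing a value of $\eta$ with at most average error gives a polynomial approximation on $I'$ with error $C2^{-L^3}$.

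The other intervals have total length $O(Le^{-4dL})$. They contribute $O(e^{-L})$, because $w$ is bounded in $L^{2d/(d-1)}$ by (4.1) and the Sobolev embedding.

*Reduction to few random layers.* Let $\phi$ map a disc of radius greater than one conformally onto the $\epsilon$-neighborhood of $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. Truncate the Taylor series of $z\mapsto w(\varsigma,\phi(z)\chi)$ at a suitable order $m_0=O(L)$, and put $z=1$. The result $w_0(\varsigma,\chi)$ is within $e^{-L}$ of $w(\varsigma,\chi)$. It is bounded and holomorphic in $\varsigma$, and polynomial of degree at most $m_0$ in $\chi$.

For a set $A$ of layers, put $w^A=w_0(1,1_A)$. Inclusion–exclusion gives
$$
w_0(1,1)=\sum_{|A|\le m_0}c_{|A|}\,w^A,\qquad c_i=\sum_{j\le m_0-i}(-1)^j\binom{N-i}{j}. \tag{4.2}
$$
Both the number of terms and the coefficients are bounded by $e^{O(L^2)}$.

*The variable $n$.* Fix a block $I$ with $|I|\ge2$, and restrict (4.2) to a layer $n\in I$. Describe $A$ by the following data:

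- its part beyond the two walls enclosing $I$, and whether $n\in A$;
- the numbers $g_0,g_1,\dots$ of layers in the gaps between the left wall, the successive elements of $A$, and layer $n$;
- the corresponding numbers $g'_0,g'_1,\dots$ on the right.

On each side, some gap has length at least $G=\Delta_I/(2m_0+2)$. Also $|I|\le G/(2L^4)$. Put
$$
\psi(g)=\big(1+e^{L^4(1/2-g/G)}\big)^{-1},\qquad \omega_j=\psi(g_j)\prod_{l<j}(1-\psi(g_l)),
$$
and define $\omega'_{j'}$ likewise. Then $\sum_{j,j'}\omega_j\omega'_{j'}=1+O(e^{-L^4/2})$.

Insert this sum into (4.2). Group the terms by fixing $j$, $j'$ and all the data except $g_j$ and $g'_{j'}$. There are $e^{O(L^2)}$ groups. Each has at most one term for every $n\in I$, and within a group $|A|$, $g_j-n$ and $g'_{j'}+n$ are constant.

If the affine function $g_j$ or $g'_{j'}$ falls below $G/4$ somewhere on $I$, all weights in the group are $O(e^{-L^4/6})$, and we discard it. Otherwise fix $n_0\in I$. Passing from $n_0$ to $n_0+\zeta$ stretches one gap by the factor $1+\zeta/g_j$ and the other by $1-\zeta/g'_{j'}$, and translates everything between them. The random layers between the two gaps are independent of those outside. By stationarity, the deformed coefficient therefore has the law that belongs to $n_0+\zeta$.

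The term is thus the restriction to the integers of a bounded holomorphic function on $|\zeta|\le G/L^4$. The weights extend boundedly to the same disc. The Taylor polynomial of degree $L^3$ of the product has error $C2^{-L^3}$ on $I$. This absorbs all factors $e^{O(L^2)}$. ∎

We also need local bases. Fix a dyadic level, restrict the elements of $\mathcal U$ to the cubes of that level, translate them to the origin, and take the span. This space has dimension $L^{O(1)}$. Indeed, in one dimension a dyadic interval of length at least $\lambda$ either lies in one block $I$ or is one of $L^{O(1)}$ unions of blocks. A shorter interval either lies in one $I'$ or is, modulo $\lambda$, one of $L^{O(1)}$ unions of such intervals.

Orthonormal bases for the first $O(L)$ levels are obtained in $L^{O(1)}$ operations, by summing and integrating polynomials. We multiply all of them by one common factor $e^{-O(L)}$, so that they are bounded by one. The restriction of such a *local basis function* to a child cube is a combination of local basis functions with coefficients of modulus at most one.

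## 5. Multilevel expansion

The quantities of interest are $\mathbb E(g,S_\mu f)$ for $f,g\in\mathcal U$, where $S_\mu=(\mu-\nabla\cdot k\nabla)^{-1}$ and $0\le\mu\le1$. A difference quotient in $\mu$ will provide $\mathbb E[S^2]$.

### 5.1. Neumann series

We use fields with $d+2$ components. Let $\mathbf e$ and $\mathbf o$ be the last two unit vectors, let $\Pi_0$ project onto the first $d$ components, and put $\mathcal Dy=(\nabla y,y,0)$.

For a box $R\subset D$, let $\Delta_R$ be the Dirichlet Laplacian on the intersection of those half-spaces defining $D$ whose boundary $R$ touches. If there are none, the domain is $\mathbb R^d$. For a small power of two $h$, define
$$
K_R=\int_{h^2}^{L^2}e^{-\mu s}\,\mathcal De^{s\Delta_R}\mathcal D^*\,ds,\qquad \|K_R\|\le1+L^2 .
$$
By the method of images, its kernel is a sum of terms $K^\sigma$ indexed by the reflection group of the faces touched. The term $K^\sigma$ is an integral of derivatives, of order at most two, of the Gaussian at $x-\sigma y$. Direct integration gives
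$$
|K^\sigma(x',y')|\le CL^2\,|x-\sigma y|^{-d}\,e^{-|x-\sigma y|^2/(CL^2)} \tag{5.1}
$$
for complex points with $|x'-x|+|y'-y|\le\frac14|x-\sigma y|$. For complex displacements of size $O(h)$, the same bound holds with $h^{-d}$ in place of $|x-\sigma y|^{-d}$. Note that $|x-\sigma y|\ge|x-y|$ for $x,y\in D$. Taylor coefficients of order $L^{O(1)}$ can be computed to $L^{O(1)}$ digits in $L^{O(1)}$ operations, by composite Gauss quadrature in $\log s$.

**Lemma 5.1 (Truncation).** There are $m=O(L)$ and $C_1$ with the following property. Let $h\le\lambda e^{-C_1L}$ and $\|f\|=\|g\|=1$. Then
$$
\mathbb E(g,S_\mu f)=\sum_{n=0}^{m-2}\mathbb E\big(g\mathbf e,\,K_D(-b\Pi_0K_D)^nf\mathbf e\big)+O(e^{-L}), \tag{5.2}
$$
where on the right the law of $\xi_0$ is replaced by a Gauss rule with $O(L)$ nodes.

*Proof.* In each $\xi_z$, the integrand is bounded and holomorphic in a fixed neighborhood of $[-1,1]$. There are $O(e^{dL})$ variables. We can thus replace their laws one at a time, with total error $O(e^{-L})$.

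Put $K^\circ=\mathcal D(\mu-\Delta_D)^{-1}\mathcal D^*$. With $K^\circ$ in place of $K_D$, the infinite series is exact. Its tail is $O(\theta^m)$, since $\|\Pi_0K^\circ\Pi_0\|\le1$.

To replace $K^\circ$ by $K_D$, reflect to the torus $(\mathbb R/2\mathbb Z)^d$, where both are uniformly bounded Fourier multipliers. Use the norm $\|(1-\lambda^2\Delta)^{1/8}\cdot\|$. Multiplication by $b$ is bounded in this norm uniformly in $\lambda$, because the squared $H^{1/4}$ norm is equivalent to the sum of the squared $H^{1/4}$ norms over unit cubes. From this norm to $L^2$, the operator $K^\circ-K_D$ is bounded by $C((h/\lambda)^{1/4}+e^{-L^2})$. The same bound holds for $\|(K^\circ-K_D)f\mathbf e\|$, and $K^\circ f\mathbf e$ is bounded in $H^1$. Telescoping gives a total error of at most $C^m((h/\lambda)^{1/4}+e^{-L^2})$. ∎

For the rest of Sections 5 and 6 the variables have the discrete law. We fix $h$ with $\log(1/h)=O(L)$, small enough for Lemma 5.1 and smaller than the mesh size of $\mathcal U$.

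### 5.2. Patterns

A *marked cube* is a dyadic cube $B$ of side $\ell_B$ together with an order $n_B\ge0$. It may also carry a source $\varphi_B$ and a probe $\psi_B$, both local basis functions. Its *weight* is $n_B$ plus the number of functions it carries. Cubes of weight zero are dropped.

A *pattern* $\pi$ consists of disjoint marked cubes of total weight $|\pi|\le m$, with at most one source and one probe, and a list of *frozen* variables $\xi_z$ with their values. It defines the multiplication operator
$$
V=\sum_{B\in\pi}1_B\big(t_B\,b\,\Pi_0+t'\varphi_B\,\mathbf e\mathbf o^T+t''\psi_B\,\mathbf o\mathbf e^T\big).
$$
For $F$ holomorphic near zero, take the expectation of $F(V)$ given the frozen values. Let $\langle F\rangle_\pi$ be its Taylor coefficient at the monomial $\prod_Bt_B^{n_B}$, multiplied by $t'$ if there is a source and by $t''$ if there is a probe.

Let $t_0=L^{-C_2}$, where $C_2$ is a sufficiently large constant. By Cauchy's formula, for every continuous seminorm,
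$$
|\langle F\rangle_\pi|\le t_0^{-|\pi|}\sup_V|F(V)|. \tag{5.3}
$$
Here and below, $V$ ranges over the multiplication operators supported on the cubes of $\pi$ with $\|V\|\le3t_0$.

Put $T_R(V)=V(I+K_RV)^{-1}$. Since $K_R$ vanishes on the component $\mathbf o$, the $n$th term of (5.2), for local basis functions $f,g$, equals
$$
-\big\langle(\mathbf o,T_D\mathbf o)\big\rangle_\pi, \tag{5.4}
$$
where $\pi$ is the single cube $D$ with order $n$, source $f$ and probe $g$. We call these patterns *roots*.

Two exact rules express $\langle\cdot\rangle_\pi$ through other patterns.

- **Splitting** replaces a cube by its children. We sum over all distributions of its order, source and probe, and expand the restricted source and probe in the local bases.
- **Freezing** sums over the values of one variable, with their probabilities.

In both rules the coefficients have modulus at most one.

### 5.3. Cutting a box

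Let $q_1$ and $q_2$ be powers of two within a factor two of $L^{1/(d+1)}$ and $L^2$, respectively. Put $C_0=64d$.

A *node* is a pair $(R,\pi)$ of a box and a nonempty pattern in it. Let $\ell$ be the largest power of two not exceeding the longest side of $R$. The node is a *leaf* if $\ell\le q_2h$. Otherwise we expand it as follows, applying each step to every term produced so far.

1. Split until all cubes have side at most $\ell/q_1$.
2. Place $\lfloor q_1/(9C_0)\rfloor$ adjacent slabs of width $3C_0\ell/q_1$ across the middle third of the longest side. Select a slab for which the cubes meeting it have least total weight. Split those cubes down to side $\ell/q_2$.
3. Select a *cut* in the middle third of that slab. It is a hyperplane at a multiple of $\ell/q_2$, at distance at least $C_0\ell/q_2$ from the cubes obtained in step 2.
4. Freeze every variable that influences $b$ on cubes on both sides of the cut.

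Ties are broken by taking the first choice relative to the corner of $R$. The weight in step 2 is $O(m/q_1)$, since each cube meets at most two slabs. Step 3 is possible since $q_2/q_1\gg m$. We obtain
$$
\langle F\rangle_\pi=\sum c\,\langle F\rangle_{\pi'\cup\pi''},\qquad |c|\le1. \tag{5.5}
$$
In each term the cut divides $R$ into $R'$ and $R''$, and
$$
\operatorname{dist}(B,\text{cut})\ge C_0\ell_B\qquad(B\in\pi'\cup\pi''). \tag{5.6}
$$
Each side retains the frozen variables that influence its cubes. By step 4, the two sides are conditionally independent. Those of $(R',\pi')$ and $(R'',\pi'')$ that are nonempty are *children* of the node.

Two nodes have the same *type* if they agree up to a translation. The comparison includes the faces of $D$ touched, the traces of the cell grid on the box, and the frozen variables, indexed relative to the cell at the corner. The expansion depends only on the type.

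**Lemma 5.2 (Size of the recursion).** Let $r=L^{d/(d+1)}\log L$. The recursion started from the roots has the following properties.

1. Its depth is $O(L)$. Every node has $O(r)$ cubes, of side at least $\ell/q_2$, and $O(r)$ frozen variables.
2. The number of types, and the number of terms in each sum (5.5), are at most $e^{O(r\log L)}$.
3. At most $e^{O(L\log L)}$ downward paths start from any node. A path specifies a term of (5.5) and a child at each step.

*Proof.* (1) The longest side shrinks by a factor $2/3$ within $d$ steps, which gives the depth. All corners of the box and of its cubes are multiples of $\ell/q_2$.

After an expansion there are at most $(2q_1)^d$ cubes of side $\ell/q_1$. Every smaller cube was created in step 2 of this or an earlier expansion, at a scale $\ell'$ with $\ell'/q_2<\ell/q_1$. There are $O(\log L)$ such expansions, and each creates $O(m/q_1)$ cubes. This gives $O(r)$ cubes.

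For the frozen variables, follow a path from a root and take $C$ large in terms of $\rho$. While $\ell>Cq_2\lambda$, nothing is frozen, by (5.6). There are $O(\log L)$ steps with $Cq_1\lambda<\ell\le Cq_2\lambda$. In these, a newly frozen variable must influence one of the $O(m/q_1)$ cubes from step 2, and each such cube is influenced by $O(1)$ variables. Once $\ell\le Cq_1\lambda$, only $O(q_1^d)$ variables influence the box. Hence $O(r)$ variables are frozen along the whole path.

(2) Relative to the corner, there are $L^{O(1)}$ possibilities for the box with its grid traces, for each marked cube, and for each frozen variable with its value. This bounds the number of types. A term of (5.5) is determined by the same kind of data, together with the source and probe labels on $O(\log L)$ intermediate levels.

(3) Regard a cube of weight $w$ as holding $w$ units. Record the following:

- the cut and the chosen side at each of the $O(L)$ steps;
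- the values of the frozen variables;
- the source and probe labels on each of the $O(L)$ dyadic levels;
- for each unit, the step at which it leaves the path or the path ends, and its cube at that step relative to the current box.

These are $O(L)$ items with $L^{O(1)}$ possibilities each. The cuts determine all boxes, and a dyadic cube determines its ancestors. Hence the record determines the path. ∎

### 5.4. Mapping between different levels

Let $\mathcal P_B$ be the space of $\mathbb C^{d+2}$-valued polynomials of degree at most $L^2$ in each variable, with the Hilbert norm
$$
\|p\|_B^2=\sum_{\mathbf i\in\mathbb N_0^d}\Big(\frac{(2\ell_B)^{|\mathbf i|}}{\mathbf i!}\Big)^2\|\partial^{\mathbf i}p\|_{L^2(B)}^2 .
$$
Restriction to any family of disjoint subcubes is a contraction for these norms. Let $E_\pi:\bigoplus_{B\in\pi}\mathcal P_B\to L^2(R)$ be the natural embedding, so that $\|E_\pi\|\le1$. The *response matrix* of a node and its *moments* are
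$$
X_{R,\pi}(V)=E_\pi^*\,T_R(V)\,E_\pi,\qquad M^\nu_{R,\pi}=\big\langle X_{R,\pi}^{\otimes\nu}\big\rangle_\pi .
$$
We use fixed orthonormal bases, translated and scaled to each cube, and the Frobenius norm $\|\cdot\|_F$ for matrices and tensors.

The matrices have size $L^{O(1)}$. For $C_2$ large we have $\|K_R\|\|V\|\le\frac12$, $\|T_R\|\le1$ and $\|X_{R,\pi}\|_F\le1$. The moments depend only on the type, and they vanish unless $1\le\nu\le|\pi|$. For an empty pattern, $M^0=1$ and all other moments vanish.

**Lemma 5.3 (Merging two responses).** For each term of (5.5), one can compute in $L^{O(1)}$ operations matrices $\Gamma$ and $\tilde W$, with $\|\Gamma\|\le1$ and $\|\tilde W\|_F\le L^{O(1)}$, such that
$$
X_{R,\pi}=\Gamma^*Y(I+\tilde WY)^{-1}\Gamma+O(e^{-L^2}),\qquad Y=X_{R',\pi'}\oplus X_{R'',\pi''}, \tag{5.7}
$$
for all $V$ supported on $\pi'\cup\pi''$ with $\|V\|\le3t_0$.

*Proof.* On the union of the cubes of $\pi'\cup\pi''$, put $W=K_R-K_{R'}\oplus K_{R''}$ and $Z=T_{R'}\oplus T_{R''}$. The resolvent identity gives $T_R=Z(I+WZ)^{-1}$.

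A term $K^\sigma(x,y)$ occurs in $W$ in two cases. Either $x$ and $y$ lie on opposite sides of the cut, or $\sigma$ involves a reflection in the face of $D$ beyond the cut. In both cases
$$
|x-\sigma y|\ge\operatorname{dist}(x,\text{cut})+\operatorname{dist}(y,\text{cut}).
$$
By (5.1) and (5.6), the kernel of $W$ on $B\times B'$ extends to the polydiscs of radii $8\ell_B$ and $8\ell_{B'}$ about the centers. It is bounded there by $L^{O(1)}(|B||B'|)^{-1/2}$.

Replace the kernel by its Taylor polynomial. With $E=E_{\pi'}\oplus E_{\pi''}$, Cauchy's estimates give $W=E\tilde WE^*+O(L^{O(1)}16^{-L^2})$ and $\|\tilde W\|_F\le L^{O(1)}$. These exponents do not depend on $C_2$, so we may assume $\|WZ\|,\|\tilde WY\|\le\frac12$.

Finally, let $\Gamma$ restrict polynomials from the cubes of $\pi$ to those of $\pi'\cup\pi''$. Then $E_\pi=E\Gamma$ on the latter cubes and $Y=E^*ZE$, which gives (5.7). ∎

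We now pass to moments. Expand the $\nu$th tensor power of the main term of (5.7) as $\sum_{j\ge\nu}\mathcal A_{\nu j}(Y^{\otimes j})$. The linear map $\mathcal A_{\nu j}$ is a sum of $\binom{j-1}{\nu-1}$ terms. Each contracts $j-\nu$ pairs of indices with $\tilde W$ and applies $\Gamma$ or $\Gamma^*$ to the others. Choose $\Lambda=L^{O(1)}$ with $\Lambda\ge m\max(1,\|\tilde W\|_F)$ for all cuts. Then $\|\mathcal A_{\nu j}\|\le\Lambda^{j-\nu}$ for $j\le m$.

For families $M',M''$ of symmetric tensors of orders at most $|\pi'|,|\pi''|$, define
$$
\mathcal B(M',M'')^\nu=\sum_{\nu'+\nu''\ge\nu}\binom{\nu'+\nu''}{\nu'}\,\mathcal A_{\nu,\nu'+\nu''}\operatorname{Sym}\big(M'^{\nu'}\otimes M''^{\nu''}\big),\qquad \nu\ge1 .
$$
In the norm $\|M\|_*=\sum_\nu\Lambda^\nu\|M^\nu\|_F$, we obtain
$$
\|\mathcal B(M',M'')\|_*\le m^{1+\min(|\pi'|,|\pi''|)}\,\|M'\|_*\|M''\|_* . \tag{5.8}
$$
Conditional independence, together with (5.3), (5.5) and (5.7), yields
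$$
\Big\|M_{R,\pi}-\sum c\,\mathcal B(M_{R',\pi'},M_{R'',\pi''})\Big\|_*\le e^{-L^2/2},\qquad \|M_{R,\pi}\|_*\le L^{O(|\pi|)}. \tag{5.9}
$$

## 6. Estimator for the mean solution operator

The moments have too many entries to be stored. We show that they lie very close to a small explicit subspace.

### 6.1. Compressing the moments

Put $\kappa=\lceil L^a\rceil$.

**Lemma 6.1 (Covering the responses).** For every node one can enumerate a set $\mathcal N$ of $e^{O(L^{1-a}\log^2L)}$ matrices such that every $X_{R,\pi}(V)$ is within Frobenius distance $2^{-\kappa/2}$ of $\mathcal N$.

*Proof.* Write $T=T_R(V)$. Let $P$ be the $L^2$-projection onto the polynomials of degree at most $\kappa$ in each variable on the cubes of $\pi$. For $p\in\mathcal P_B$ there is a point $x_0\in B$ with
$$
\sum_{\mathbf i}(2\ell_B)^{2|\mathbf i|}\,|\partial^{\mathbf i}p(x_0)/\mathbf i!|^2\le\|p\|_B^2/|B| .
$$
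Taylor expansion at $x_0$ shows that $\|(I-P)E_\pi\|\le C2^{-\kappa}$. It therefore suffices to cover the matrices $PTP$ with accuracy $L^{O(1)}2^{-\kappa}$.

*Separated blocks have low rank.* Let $Q$ be a cube. Take concentric cubes $Q=Q_0\subset\dots\subset Q_\kappa=3Q$ with equal spacing. Truncate the series $T=\sum_nV(-K_RV)^n$ at $n<\kappa$. In a term of $1_QT1_{R\setminus3Q}$, insert $1_{Q_i}+1_{R\setminus Q_i}$ after the $i$th factor $K_R$, and stop at the first complement. This gives at most $\kappa^2$ products, each containing a factor $1_{Q_{i-1}}K_R1_{R\setminus Q_i}$.

Cover $Q_{i-1}\cap R$ by $O(\kappa^d)$ boxes of side at most $\ell_Q/(C_0\kappa)$, and expand the kernel in $x$ to degree $\kappa$ on each. By (5.1), the factor has rank $O(\kappa^{2d})$ up to an error $L^{O(1)}2^{-\kappa}$. Hence $1_QT1_{R\setminus3Q}$ has rank $O(\kappa^{2d+2})$ up to an error of the same form.

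*Few blocks are needed.* Let $Q$ run over the dyadic cubes of side at most $\ell$ that contain a cube of $\pi$, and let $\hat Q$ be the parent of $Q$. Then
$$
T=\sum_{B\in\pi}1_BT1_{3B}+\sum_Q1_QT1_{3\hat Q\setminus3Q}.
$$
Multiply by $P$ on both sides and use orthonormal Legendre bases. Each term becomes a matrix of norm at most one and approximate rank $O(\kappa^{2d+2})$. For the first sum this holds because there are only $O(\kappa^d)$ rows.

The rows and columns of the term for $Q$ belong to cubes of $\pi$ that meet $3\hat Q$. The same is true of the term for $B$, with $Q=B$. On each level there are $O(r)$ such incidences. Indeed, there are $O(r)$ cubes $Q$, each set $3\hat Q$ meets $O(1)$ larger cubes of $\pi$, and every other cube of $\pi$ meets $O(1)$ of these sets. There are $O(\log L)$ levels.

Truncated singular value decompositions thus describe all terms by $O(r\kappa^{3d+2}\log L)$ complex numbers of modulus at most one. Round these to the grid $2^{-\kappa}(\mathbb Z+i\mathbb Z)$ and enumerate all possibilities. The logarithm of their number is
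$$
O(r\kappa^{3d+3}\log L)=O(L^{1-a}\log^2L),
$$
because $\frac d{d+1}+(3d+3)a=1-a$. ∎

The accuracy $2^{-\kappa/2}$ is far from sufficient. It can be raised cheaply, since the moments are averages of polynomials in $X$. Put $\epsilon_0=\exp(-\frac14L\log^2L)$.

**Lemma 6.2 (Dictionary).** For every type one can enumerate a set $\mathcal X$ of $e^{O(L^{1-a}\log^3L)}$ matrices with the following property. If $\mathcal Q$ projects each tensor of order $\nu$ orthogonally onto $\operatorname{span}\{X^{\otimes\nu}:X\in\mathcal X\}$, then
$$
\|M_{R,\pi}-\mathcal QM_{R,\pi}\|_*\le\epsilon_0 .
$$

*Proof.* Take $\mathcal N$ for one node of the type, and put $N_0=\lceil L^{1-a}\log^2L\rceil$. Let $\mathcal X$ consist of all matrices $X_0+U$, where $X_0\in\mathcal N$ and $U$ has at most $N_0$ nonzero entries, taken from $\{1,\dots,m\}$. Its size is at most $|\mathcal N|L^{O(N_0)}$.

Let $X$ be a response matrix and $X_0\in\mathcal N$ a nearest point. For $\nu\le m$, the Taylor polynomial of degree $N_0$ of $X\mapsto X^{\otimes\nu}$ at $X_0$ has error at most $3^m2^{-\kappa N_0/2}$. Each partial derivative in it involves at most $N_0$ entries. By tensor product interpolation in these entries, the derivative lies in the stated span. Now apply (5.3) to the distance from the span, and use $\kappa N_0\ge L\log^2L$. ∎

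### 6.2. Algorithm

Moments are stored as weighted sums of pure powers $X^{\otimes\nu}$. Since $\langle X^{\otimes\nu},X'^{\otimes\nu}\rangle=\langle X,X'\rangle^\nu$, applying $\mathcal Q$ amounts to solving normal equations with explicitly known entries.

The map $\mathcal B$ preserves this format. To see this, truncate the main term of (5.7) at degree $m$ and evaluate it at $Y=z'X'\oplus z''X''$. The coefficient of $z'^{\nu'}z''^{\nu''}$ in its $\nu$th tensor power is $\mathcal B(X'^{\otimes\nu'},X''^{\otimes\nu''})^\nu$. Interpolation in $(z',z'')$ writes this coefficient as a combination of $L^{O(1)}$ pure powers.

At a leaf, only $O(1)$ variables influence the box, and we sum over their values. The box consists of $L^{O(1)}$ cubes of side $h$, on which $V$ is polynomial. We replace the kernel by its Taylor polynomial of degree $L^2$ on each pair of these cubes, and truncate $T_R$ at degree $m$. The response can then be evaluated in $L^{O(1)}$ operations. Tensor product interpolation in the $O(r)$ amplitudes $t_B,t',t''$ gives the moments as sums of $e^{O(r\log L)}$ pure powers. By (5.3), the error is at most $e^{-L^2/2}$.

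**Algorithm 1 (Mean solution operator).**

1. Generate all types reachable from the roots, expanding each type once.
2. Process the types in order of increasing box volume. At a leaf, compute $\tilde M$ as just described. At any other type, form $\tilde M=\sum c\,\mathcal B(\hat M',\hat M'')$ from the stored moments of the children. In both cases, store $\hat M=\mathcal Q\tilde M$.
3. Read off (5.4) from $\hat M^1$ at the roots, sum over $n$, and undo the scaling of the local bases.

### 6.3. Error and cost

**Theorem 6.3 (Cost of the mean solution operator).** Let $\lambda\ge e^{-L}$ and $0\le\mu\le1$. Algorithm 1 computes the matrix of $\Pi\,\mathbb E[S_\mu]\,\Pi$ in an orthonormal basis of $\mathcal U$, with entrywise error $O(e^{-L})$, in $e^{O(L^{1-a}\log^3L)}$ operations.

*Proof.* The work is polynomial in $L$, the number of types, the number of terms, and the size of the dictionaries. The cost bound follows from Lemmas 5.2 and 6.2.

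Let $e=\|\hat M-M\|_*$ be the error at a node. Since $\mathcal Q$ does not increase $\|\cdot\|_*$, we have $e\le\|\tilde M-M\|_*+\epsilon_0$. At a leaf this gives $e\le2\epsilon_0$. At any other node, suppose that the errors $e',e''$ of all children are at most one. Empty patterns have error zero. Bilinearity, (5.8) and (5.9) give
$$
e\le2\epsilon_0+\sum_{\text{terms}}\Big(L^{C(1+|\pi''|)}e'+L^{C(1+|\pi'|)}e''\Big).
$$
The factor on the error of a child depends only on the weight of its sibling. Along a downward path, the sibling weights sum to at most $m$, and there are $O(L)$ steps. The product of the factors along a path is therefore $e^{O(L\log L)}$.

Unrolling the inequality and using Lemma 5.2(3), we find
$$
e\le e^{O(L\log L)}\epsilon_0\le\exp(-\tfrac15L\log^2L).
$$
This also justifies the assumption $e',e''\le1$, by induction from the leaves. Undoing the scaling multiplies the error by $e^{O(L)}$. Lemma 5.1 completes the proof. ∎

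## 7. Numerical optimization

### 7.1. Algorithm

So far the cost is subpolynomial in $1/(\tau\lambda)$. To remove $\lambda$, we use a known result of quantitative stochastic homogenization. For a stationary, uniformly elliptic coefficient with finite range of dependence, there are a constant positive definite matrix $k_{\rm hom}$ and constants $C,\vartheta>0$ such that
$$
\mathbb E\|Sf-S_{\rm hom}f\|^2\le C\lambda^{2\vartheta}\|f\|^2\qquad(f\in L^2(D)), \tag{7.1}
$$
where $S_{\rm hom}=(-\nabla\cdot k_{\rm hom}\nabla)^{-1}$. This is the error estimate for the Dirichlet problem in [1, Chapter 6], applied to $S_{\rm hom}f\in H^2(D)$. Any positive exponent suffices.

**Algorithm 2 (Robust control).**

1. Let $\lambda_\tau$ be the largest power of two below $\tau^{2/\vartheta}$. Put $\lambda'=\max(\lambda,\lambda_\tau)$ and $L=\lceil\max(\log1/\lambda',\,3\log1/\tau)\rceil$.
2. Run Algorithm 1 with cell size $\lambda'$, for $\mu=0$ and for $\mu=e^{-L/2}$. Call the results $\hat S_0$ and $\hat S_\mu$.
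3. Return the solution $u\in\mathcal U$ of
$$
\alpha u+\beta\Big((1+\gamma)\frac{\hat S_0-\hat S_\mu}{\mu}-\gamma\hat S_0^2\Big)\beta u=\beta\hat S_0y_D . \tag{7.2}
$$

### 7.2. Performance

**Theorem 7.1 (Optimization cost).** Let $0<c<\frac1{(d+1)(3d+4)}$. There are $C,\tau_0>0$ such that, for all $\tau\le\tau_0$ and all dyadic $\lambda\le\lambda_0$, Algorithm 2 returns a control with
$$
\|\nabla\tilde J(u)\|\le\tau\qquad\text{and}\qquad\|u-\bar u\|\le\tau .
$$
The control is described by $(\log1/\tau)^{O(1)}$ coefficients, and the total cost satisfies
$$
\mathcal C_{\rm opt}(\tau)\le C\exp\big((\log1/\tau)^{1-c}\big).
$$

*Proof.* We have $L=O(\log1/\tau)$ uniformly in $\lambda$. The cost bound follows from Theorem 6.3, since (7.2) has dimension $L^{O(1)}$.

Assume first that $\lambda'=\lambda$. The resolvent identity gives $(S-S_\mu)/\mu=S^2+O(\mu)$.Apart from an error $L^{O(1)}e^{-L/2}$, system (7.2) is therefore
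$$
H_\Pi u=\beta\,\Pi\mathbb E[S]y_D,\qquad H_\Pi=\alpha+\beta\big((1+\gamma)\Pi\mathbb E[S^2]\Pi-\gamma(\Pi\mathbb E[S]\Pi)^2\big)\beta .
$$
We have $H_\Pi\ge\alpha$, because $\Pi\mathbb E[S^2]\Pi\ge(\Pi\mathbb E[S]\Pi)^2$. By (4.1), the residual of $\Pi\bar u$ in this system is at most $C(\|\bar u-\Pi\bar u\|+\|\bar y-\Pi\bar y\|)$. Theorem 4.1 now gives
$$
\|u-\bar u\|\le L^{O(1)}e^{-L/2}=o(\tau).
$$

If $\lambda'>\lambda$, then by (7.1) the operators $\mathbb E[S]$ and $\mathbb E[S^2]$ are within $O(\tau^2)$ of $S_{\rm hom}$ and $S_{\rm hom}^2$ for both cell sizes. The two optima thus differ by $O(\tau^2)$.

In either case, $\nabla\tilde J(u)=2H(u-\bar u)=o(\tau)$ uniformly in $\lambda$. ∎

**Corollary 7.2 (Cost of the homogenized matrix).** For $c$ as in Theorem 7.1, the matrix $k_{\rm hom}$ can be computed deterministically with error $\tau$ in at most $C\exp((\log1/\tau)^{1-c})$ operations.

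*Proof.* Let $y_0=\prod_ix_i(1-x_i)$. The polynomials $p_{ij}=-\partial_i\partial_jy_0$, $i\le j$, belong to $\mathcal U$. They have distinct leading monomials and are therefore linearly independent. We have
$$
\sum_{i\le j}(2-\delta_{ij})(k_{\rm hom})_{ij}\,S_{\rm hom}p_{ij}=y_0 .
$$
Testing with the same polynomials gives a linear system for $k_{\rm hom}$ with the fixed positive definite matrix $(p_{i'j'},S_{\rm hom}p_{ij})$. By (7.1) and Theorem 6.3 with cell size $\lambda_\tau$, its entries can be computed with error $O(\tau^2)$ at the stated cost. ∎

*Remark.* The lower bound $\tau^{-2}$ of [21] concerns algorithms that learn the medium from a realization. Algorithm 1 is given the law instead, so there is no contradiction.

## 8. Conclusions and further work

For the media considered here, a large number of uncertainties does not force the Monte Carlo rate, or any algebraic rate. Locality and stationarity can replace the decay of importance on which higher order quadrature relies. The robust control, the average control and the homogenized matrix can all be computed at a cost $\tau^{-o(1)}$, and the cost of the control problems does not depend on the correlation length.

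The exponent $c$ is small, and the dictionaries are enumerated by brute force in exact arithmetic. We do not claim that the method is competitive at practical tolerances. An adaptive compression of the moments would be needed for that.

Two extensions remain open. For lognormal coefficients the Neumann series does not converge geometrically, so a different truncation is required. For nonlinear state equations, the response of a subdomain is no longer described by a matrix.
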